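\documentclass[12pt,a4paper]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bF}{\overline F}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sample covariance matrices of heavy-tailed martingale differences]{Eigenvalues of sample covariance matrices of martingale differences with tail index below four}
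\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let the rows of a $p\times n$ matrix $\bX$ be independent copies of a stationary process whose marginal distribution is regularly varying with index $\alpha$. For $\alpha<2$ and under a polynomial growth restriction on $p$, Davis and Pfaffel derived a Poisson limit for the largest eigenvalues of $\bX\bX^\T$ from a large deviation condition on a single row. We remove the growth restriction, and we extend the theorem, with a suitable centring, to all martingale difference sequences with $2\le\alpha<4$. The dimension may tend to infinity at any rate, no mixing is assumed, and the large deviation condition is also necessary. We verify this condition for regularly varying GARCH processes of any order and, under moment conditions, for stochastic volatility models. For $3<\alpha<4$ the martingale property cannot be replaced by the absence of correlation.
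\end{abstract}
\keywords{Random matrices, regular variation, martingale differences, largest eigenvalues, stochastic volatility, GARCH}
\maketitle

\section{Introduction}

Principal Component Analysis (PCA) summarizes $n$ observations of a $p$-dimensional time series by the leading eigenvalues and eigenvectors of $\bX\bX^\T$, where $\bX$ is the $p\times n$ data matrix. To judge whether a large eigenvalue points to a common factor, one has to know how large the eigenvalues can be when the $p$ components are independent. For financial returns this is a problem of Random Matrix Theory with two complications. The entries are heavy-tailed, typically with a finite variance but an infinite fourth moment, and each row shows non-linear serial dependence.

For independent and identically distributed (iid) entries with tail index $\alpha$, and $p$ proportional to $n$, the largest eigenvalues have a Poisson limit. This is due to Soshnikov \cite{Sos} for $\alpha<2$ and to Auffinger, Ben Arous and P\'ech\'e \cite{ABP} for centred entries with $2\le\alpha<4$. Linear processes are treated in \cite{DPS,DMP}. Davis and Pfaffel \cite[Theorem 2.1]{DP} allow the rows to be independent copies of any stationary process whose sums of squares satisfy a large deviation condition. They need $\alpha<2$ and $p=O(n^\beta)$, where $\beta<(2-\alpha)/(\alpha-1)$ if $\alpha>1$.

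Later work reaches $\alpha<4$ for particular dependence structures. Heiny and Mikosch \cite{HM17} treat iid entries with $p=n^\beta\ell(n)$, $\ell$ slowly varying, and identify the centring $\max(n,p)EX_{11}^2$ for $\alpha>2$. In \cite{HM19} they obtain the Poisson limit for stochastic volatility fields with $\alpha\neq2$, polynomially growing $p$, and bounded, strongly mixing volatility. Basrak, Cho, Heiny and Jung \cite{BCHJ} find Poisson cluster limits for $m$-dependent fields with $p$ proportional to $n$. The last two papers permit dependence between rows, which we do not consider. None of the three covers GARCH processes. For general isotropic rows whose linear forms have a bounded moment of order above two, and $p\geq2n$, Tikhomirov \cite{Tik} bounds $\norm{\bX^\T\bX-pI}$ in terms of the largest squared row norm. His bound contains an unspecified constant factor and so does not determine a limit law.

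In this paper we prove the theorem of Davis and Pfaffel for every sequence $p=p_n\to\infty$, and we extend it to $2\le\alpha<4$ under the sole additional assumption that the process is a martingale difference sequence. This is Theorem \ref{thm main} in Section \ref{sec general}. It follows from an approximation of all $\min(n,p)$ leading eigenvalues by shifted diagonal entries, which requires neither mixing nor a large deviation condition. The statement fails at $\alpha=4$. Sections \ref{sec sv} and \ref{sec garch} contain the applications to stochastic volatility models and to GARCH processes. As far as we know, the Poisson limit was not previously available for integrated or finite variance GARCH processes at any growth rate of $p$. In Section \ref{sec correlated} we drop the martingale property and assume $p=O(n^\beta)$ with $\beta<2/(\alpha-2)$. For centred processes with a bounded spectral density, the large deviation condition then still implies the Poisson limit if $2<\alpha<3$, but not if $3<\alpha<4$.

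We use Karamata's theorem, the Potter bounds and basic facts on point processes freely; see \cite{BGT} and \cite{Res}.

\section{Eigenvalues for stationary rows and arbitrary growth of the dimension}\label{sec general}

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary, and let $\bF(x)=P(|X_0|>x)$ be regularly varying with index $-\alpha$, where $0<\alpha<4$. Choose $(a_m)$ with $m\bF(a_m)\to1$. No tail balance condition is needed. Let $(X_{it})_t$, $i\ge1$, be independent copies of $(X_t)$, and let $\bX$ be the $p\times n$ matrix with rows $x_i=(X_{i1},\dots,X_{in})$. In formulas the $x_i$ are column vectors. Throughout, $p=p_n\to\infty$ and $a=a_{np}$.

We write $|\cdot|$ for the Euclidean norm, and $\norm\cdot$ and $\norm\cdot_F$ for the spectral and Frobenius norms. The matrix $\off(M)$ is $M$ with its diagonal set to zero. The eigenvalues of $\bX\bX^\T$ are $\lambda_{(1)}\ge\dots\ge\lambda_{(p)}$. Its diagonal entries are $D_i=|x_i|^2$, with order statistics $D_{(1)}\ge\dots\ge D_{(p)}$. The centring is expressed through
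\[
v_n=\begin{cases}0,&\alpha<2,\\ E(X_0^2\wedge a^2),&\alpha=2,\\ EX_0^2,&\alpha>2.\end{cases}
\]
Our only structural assumption is that
\begin{equation}\label{md}
0<\alpha<2,\qquad\text{or}\qquad 2\le\alpha<4\ \text{ and }\ E[X_t\mid X_{t-1},X_{t-2},\dots]=0.
\end{equation}

\begin{theorem}\label{thm main}
Assume \eqref{md}. Let $p=p_n\to\infty$ be arbitrary and let $b\ge0$. Then
\begin{equation}\label{ld}
pP\Big(\sum_{t=1}^nX_t^2-nv_n>a_{np}^2x\Big)\longrightarrow bx^{-\alpha/2}\quad\text{for all }x>0
\end{equation}
holds if and only if, as point processes on $(0,\infty]$,
\begin{equation}\label{pp}
\sum_{i=1}^p\epsilon_{a_{np}^{-2}(\lambda_{(i)}-(n\vee p)v_n)}\toD\sum_{i=1}^\infty\epsilon_{b^{2/\alpha}\Gamma_i^{-2/\alpha}}.
\end{equation}
Here $\epsilon_x$ is the unit mass at $x$, and $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit rate Poisson process on $(0,\infty)$.
\end{theorem}

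For $\alpha<2$ we have $v_n=0$, so \eqref{ld} and \eqref{pp} are the hypothesis and the conclusion of \cite[Theorem 2.1]{DP}. We deduce Theorem \ref{thm main} from the following approximation. Put
\[
\Delta_n=\max_{k\le n\wedge p}\big|\lambda_{(k)}-D_{(k)}-(p-n)_+v_n\big|,\qquad M_n=(D_{(1)}-nv_n)_+.
\]
For non-negative, possibly random sequences, $\xi_n\prec\xi_n'$ means that $P(\xi_n>n^\delta\xi'_n)\to0$ for every $\delta>0$.

\begin{theorem}\label{thm approx}
Assume \eqref{md} and let $p_n\to\infty$ be arbitrary.
\begin{enumerate}
\item[(a)] If $\alpha<2$, then $\Delta_n\le\norm{\off(\bX\bX^\T)}=o_P(a^2)$.
\item[(b)] If $2\le\alpha<4$, then $\Delta_n\prec n^{1/2-2/\alpha}(a^2+M_n)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm main}]
The $D_i$ are iid. By \cite[Proposition 3.21]{Res}, condition \eqref{ld} is therefore equivalent to the convergence of $\sum_i\epsilon_{a^{-2}(D_i-nv_n)}$ to the limit in \eqref{pp}. A sequence of point processes on $(0,\infty]$ has this limit if and only if, for each $k$, the positive parts of its $k$ largest points converge jointly to $b^{2/\alpha}(\Gamma_1^{-2/\alpha},\dots,\Gamma_k^{-2/\alpha})$. Since $n\wedge p\to\infty$, it suffices to show that each of \eqref{ld} and \eqref{pp} implies $\Delta_n=o_P(a^2)$.

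By Theorem \ref{thm approx}, $\Delta_n=o_P(1)(a^2+M_n)$, so we only need $M_n=O_P(a^2)$. Under \eqref{ld} this follows from a union bound. Under \eqref{pp} it follows from
\[
M_n\le(\lambda_{(1)}-(n\vee p)v_n)_++\Delta_n=O_P(a^2)+o_P(1)M_n.\qedhere
\]
\end{proof}

\begin{remark}
If $b>0$, then \eqref{pp} gives, for every fixed $k$,
\[
a_{np}^{-2}\big(\lambda_{(j)}-(n\vee p)v_n\big)_{j\le k}\toD b^{2/\alpha}\big(\Gamma_j^{-2/\alpha}\big)_{j\le k}.
\]
The theorem does not extend to $\alpha=4$. Take $p=n$ and iid symmetric entries with $\bF(x)=x^{-4}$ for $x\geq1$, so that $a^2=n$. Then \eqref{ld} holds with $b=1$ by Nagaev's theorem \cite[Theorem 1.1]{MW}. By the Mar\v cenko--Pastur law, however, a positive fraction of the eigenvalues exceeds $2nEX_0^2$.
\end{remark}

We prepare the proof of Theorem \ref{thm approx} by recalling three matrix inequalities. Let $T_i$ be finitely many independent positive semidefinite $d\times d$ matrices with $\norm{T_i}\le R$ and $\norm{\sum ET_i}\le\mu$. Then, with an absolute constant $C$,
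\begin{align}
E\norm{\textstyle\sum T_i}&\le2\mu+C\log(2d)\,E\max_i\norm{T_i},\label{T1}\\
E\norm{\textstyle\sum(T_i-ET_i)}&\le C\log(2d)\big(\norm{\textstyle\sum ET_i^2}^{1/2}+R\big),\label{T2}\\
P(\norm{\textstyle\sum T_i}\ge t)&\le d\,(\mathrm e\mu/t)^{t/R},\qquad t\ge\mu.\label{T3}
\end{align}
See \cite[Theorems 5.1 and I]{Tr16} for the first two and \cite[Theorem 1.1]{Tr12} for the third.

The next lemma combines decoupling with \eqref{T1}, following the proof of Vershynin's \cite[Theorem 5.62]{Ver}. Here the vectors need not be isotropic or of constant length. This will allow us to apply the lemma to the long rows of $\bX$ alone.

\begin{lemma}\label{lem gram}
Let $2\le q\le4$. For each $n$ let $y_1,\dots,y_p$ be iid vectors in $\R^n$, forming the rows of $\bY$. Suppose that the numbers $\mu=\mu_n>0$ and $\kappa=\kappa_n>0$ satisfy
\[
pE\ip{y_1}{u}^2\le\mu,\qquad pE|\ip{y_1}{u}|^q\le\kappa^q\qquad\text{for all unit vectors }u.
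\]
Then $\norm{\off(\bY\bY^\T)}\prec\mu+\sqrt\mu\,\max_i|y_i|+\sqrt n\,\kappa^2$.
\end{lemma}

\begin{proof}
Suppose first that $|y_i|^2\le R$ for a constant $R\ge\mu$, and put $g=E\norm{\off(\bY\bY^\T)}$. The variables $Q_i=\sum_{j\ne i}\ip{y_i}{y_j}^2$ satisfy $E[Q_i\mid y_i]\le\mu R$. By Minkowski's inequality, $pE|y_1|^q\le n^{q/2}\kappa^q$. We apply the von Bahr--Esseen inequality \cite{BE} with exponent $q/2\in[1,2]$, conditionally on $y_i$, and obtain
\[
E\big|Q_i-E[Q_i\mid y_i]\big|^{q/2}\le CpE|\ip{y_1}{y_2}|^q\le C\kappa^qE|y_1|^q\le Cn^{q/2}\kappa^{2q}/p.
\]
Summation over $i$ gives $E\max_iQ_i\le\mu R+Cn\kappa^4$.

For $I\subseteq\{1,\dots,p\}$ let $\bY_I$ be $\bY$ with the rows outside $I$ set to zero. Then $\off(\bY\bY^\T)$ is four times the average of $\bY_I\bY_{I^c}^\T$ over all $I$. Fix $I$ and condition on $B=\bY_{I^c}$. We have $\norm{\bY_IB^\T}^2=\norm{\sum_{i\in I}(By_i)(By_i)^\T}$. The vectors $By_i$, $i\in I$, are conditionally independent, lie in a fixed space of dimension at most $n$, and satisfy $|By_i|^2\le Q_i$. The conditional mean of the sum has norm at most $\mu\norm B^2$, and $E\norm B^2\le E\norm\bY^2\le R+g$. Hence \eqref{T1} yields
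\[
g^2\le C\mu(R+g)+C\log(2n)(\mu R+n\kappa^4).
\]
As $\mu\le R$, it follows that $g\le C\sqrt{\log(2n)}\,h(R)$, where $h(R)=\sqrt{\mu R}+\sqrt n\kappa^2$.

In general, let $G_j$ be the off-diagonal Gram matrix of the vectors $y_i\1\{|y_i|^2\le2^j\mu\}$, for $0\le j\le\lceil2\log_2n\rceil$. These vectors satisfy the same hypotheses. Thus $E\sum_j\norm{G_j}/h(2^j\mu)\le C\log^{3/2}(2n)$, and so $\max_j\norm{G_j}/h(2^j\mu)\prec1$. Since $pE|y_1|^2\le n\mu$, we have $\max_i|y_i|^2\le n^2\mu$ with probability at least $1-1/n$. On this event $\off(\bY\bY^\T)=G_j$ for the least $j$ with $2^j\mu\ge\max_i|y_i|^2$, and this $j$ satisfies $2^j\mu\le\mu+2\max_i|y_i|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm approx}]
(a) Fix $\eta>0$ and write $\bX=\bL+\bS$, where $\bL$ retains the entries of modulus greater than $\eta a$. By Karamata's theorem,
\[
a^{-2}E\norm\bS_F^2\to\frac{\alpha}{2-\alpha}\eta^{2-\alpha}.
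\]
Also $\limsup P(\bL\ne0)\le\eta^{-\alpha}$. Taking $\eta$ large shows that $\norm\bX_F=O_P(a)$. For any $\eta$, the probability that some column of $\bL$ has two non-zero entries is at most $np^2\bF(\eta a)^2=O(1/n)$. Outside this event $\bL\bL^\T$ is diagonal, and
\[
\norm{\off(\bX\bX^\T)}\le\norm{\bX\bX^\T-\bL\bL^\T}_F=\norm{\bX\bS^\T+\bS\bL^\T}_F\le2\norm\bX_F\norm\bS_F.
\]
Let $n\to\infty$ and then $\eta\to0$. The bound on $\Delta_n$ is Weyl's inequality.

(b) Put
\[
r_n=n^{1/2-2/\alpha},\qquad K=a^2+M_n,\qquad A=n^2a,\qquad s=\max(1,n^{-2/\alpha}a).
\]
The levels $s$ and $A$ differ from $a$ by at most a fixed power of $n$, however fast $p$ grows. The Potter bounds therefore give
\begin{equation}\label{potter}
\sup_{s\le y\le A}y^\alpha\bF(y)\prec\frac{a^\alpha}{np}.
\end{equation}

\emph{Step 1: reduction to bounded martingale differences.} Let $\mathcal F_t=\sigma(X_j:j\le t)$ and
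\[
H_t=E[X_t\1\{|X_t|\le A\}\mid\mathcal F_{t-1}],\qquad Y_t=X_t\1\{|X_t|\le A\}-H_t.
\]
Carrying this out in every row gives a matrix $\bY$ with iid rows $y_i$. Since $(Y_t)$ is a stationary martingale difference sequence, $Ey_1y_1^\T=w_nI$ with $w_n=EY_0^2$.

By \eqref{md}, $H_t=-E[X_t\1\{|X_t|>A\}\mid\mathcal F_{t-1}]$. So $E|H_0|$ and $E|X_0-Y_0|$ are at most $CA\bF(A)$, and \eqref{potter} shows that
\[
d_n:=\sum_{i\le p}\sum_{t\le n}|X_{it}-Y_{it}|\prec an^{2-2\alpha}\le an^{-2}.
\]
For large $n$ we have $D_{(1)}\le nv_n+M_n\le nK$. Hence
\begin{equation}\label{transfer}
\begin{split}
\max\Big\{\norm{\bX^\T\bX-\bY^\T\bY},\ \max_i\big|D_i-|y_i|^2\big|\Big\}&\le\sum_i|x_i-y_i|(|x_i|+|y_i|)\\
&\le d_n\big(2D_{(1)}^{1/2}+d_n\big)\prec n^{-3/2}K.
\end{split}
\end{equation}
In particular, $\max_i|y_i|^2\prec nv_n+K$.

Next, $w_n=EX_0^2\1\{|X_0|\le A\}-EH_0^2$ and $EH_0^2\le AE|H_0|\le CA^2\bF(A)$. Thus $|w_n-v_n|\le CA^2\bF(A)$ if $\alpha>2$. If $\alpha=2$, the term $2\int_a^Ay\bF(y)\,dy$ has to be added. In both cases \eqref{potter} gives $p|w_n-v_n|\prec a^2/n$. Since $r_n\ge n^{-1/2}$, it remains to prove the bound $r_nK$ for the quantity $\Delta_n$ formed with $\bY$ and $w_n$ in place of $\bX$ and $v_n$.

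\emph{Step 2: linear forms.} Define
\[
\Phi(z)=\int_0^{z^2}\min(y,y^{\alpha/2-1})\,dy.
\]
This is a convex function of $z^2$, and also of $z$. It satisfies
\[
\Phi(z)\le\min(z^4,|z|^\alpha)\le2\Phi(z),\qquad \Phi(2z)\le32\Phi(z).
\]
For a unit vector $u$ put $\zeta=\ip{y_1}{u}/s$ and $\rho=|y_1|/(s\sqrt n)$. The Burkholder--Davis--Gundy inequality for convex functions of moderate growth \cite[Theorem 15.1]{Bur}, followed by Jensen's inequality with weights $u_t^2$, gives
\[
E\Phi(\zeta)\le CE\Phi\Big(s^{-1}\Big(\sum_tu_t^2Y_t^2\Big)^{1/2}\Big)\le CE\Phi(Y_0/s).
\]
With weights $1/n$ we get $E\Phi(\rho)\le E\Phi(Y_0/s)$. By convexity, the conditional Jensen inequality and Karamata's theorem,
\[
E\Phi(Y_0/s)\le E\Phi\big(2X_0\1\{|X_0|\le A\}/s\big)\le C\bF(s)+Cs^{-\alpha}\int_s^Ay^{\alpha-1}\bF(y)\,dy.
\]
Since $A/s\le n^3$, we conclude from \eqref{potter} that
\begin{equation}\label{orlicz}
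\sup_{|u|=1}E\big[\Phi(\zeta)+\Phi(\rho)\big]\prec\frac{(a/s)^\alpha}{np}.
\end{equation}
We now treat the indices $n$ with $p\le n$ and those with $p>n$ separately.

\emph{Step 3: the case $p\le n$.} Here $a^\alpha=np\cdot n^{o(1)}$, $s\prec1$ and $v_n\prec1$. By \eqref{orlicz}, $E|\ip{y_1}{u}|^\alpha\le s^\alpha(1+2E\Phi(\zeta))\prec1$ uniformly in $u$. Lemma \ref{lem gram} applies with $q=\alpha$, $\mu\prec p$ and $\kappa\prec p^{1/\alpha}$, and gives
\[
\norm{\off(\bY\bY^\T)}\prec p+\sqrt{p(n+K)}+\sqrt n\,p^{2/\alpha}.
\]
We have $p\le\sqrt{np}\le\sqrt n\,p^{2/\alpha}\prec r_na^2$ and $p\le n^{1-2/\alpha}p^{2/\alpha}\prec r_n^2a^2$. So the right-hand side is $\prec r_nK$, and Weyl's inequality finishes this case.

\emph{Step 4: the case $p>n$.} Now $s\prec n^{-2/\alpha}a$, so that $\tau:=ns^2\prec r_n^2a^2$. Moreover $n\le\sqrt{np}=a^{\alpha/2+o(1)}$ and $v_n=a^{o(1)}$. Hence $nv_n=o(a^2)$ and $\max_i|y_i|^2\prec K$. As $(a/s)^\alpha\le n^2$, the right-hand side of \eqref{orlicz} is at most $n/p$.

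Write $\bY=\bL+\bS$, where $\bL$ now retains the \emph{rows} with $|y_i|^2>\tau$. Then $\bY^\T\bY=\bL^\T\bL+\bS^\T\bS$. Distinguishing $|\zeta|\le1$ from $|\zeta|>1$ shows that
\[
(\zeta^2+|\zeta|^\alpha)\1\{\rho>1\}+\rho^2\zeta^2\1\{\rho\le1\}\le C\big(\Phi(\zeta)+\Phi(\rho)\big).
\]
Therefore, uniformly in $u$,
\begin{align}
pE\big[|\ip{y_1}{u}|^q\1\{|y_1|^2>\tau\}\big]&\prec ns^q,\qquad q\in\{2,\alpha\},\label{long}\\
pE\big[|y_1|^2\ip{y_1}{u}^2\1\{|y_1|^2\le\tau\}\big]&\prec n^2s^4=\tau^2.\label{short}
\end{align}
By \eqref{T2} and \eqref{short}, $\norm{\bS^\T\bS-E\bS^\T\bS}\prec\tau$. By \eqref{long} with $q=2$, $\norm{E\bS^\T\bS-pw_nI}=\norm{E\bL^\T\bL}\prec\tau$. Thus the short rows only shift the spectrum:
\begin{equation}\label{shift}
\norm{\bY^\T\bY-pw_nI-\bL^\T\bL}\prec\tau.
\end{equation}
By \eqref{long}, Lemma \ref{lem gram} applies to the rows of $\bL$ with $q=\alpha$, $\mu\prec\tau$ and $\kappa\prec n^{1/\alpha}s$. It gives
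\begin{equation}\label{orth}
\norm{\off(\bL\bL^\T)}\prec\tau+\sqrt{\tau K}+n^{1/2+2/\alpha}s^2\prec r_nK.
\end{equation}
The $n$ largest eigenvalues of $\bL\bL^\T$ are the eigenvalues of $\bL^\T\bL$, and the $i$th diagonal entry of $\bL\bL^\T$ differs from $|y_i|^2$ by at most $\tau$. By \eqref{shift}, \eqref{orth}, Weyl's inequality and Step 1,
\begin{equation}\label{almost}
\max_{k\le n}|\lambda_{(k)}-D_{(k)}-pv_n|\prec r_nK.
\end{equation}
It remains to replace $pv_n$ by $(p-n)v_n$. By \eqref{orlicz} with $u$ a coordinate vector, $w_n\le s^2(1+2E\Phi(\zeta))\prec s^2$. Hence $nv_n\prec\tau+a^2/n\prec r_nK$, and \eqref{almost} yields the claim.
\end{proof}

The same estimates describe the loadings of the leading principal components.

\begin{corollary}
Assume \eqref{md} and \eqref{ld} with $b>0$, and fix $k$. Let $\psi$ be a unit eigenvector of $\bX\bX^\T$ for $\lambda_{(k)}$, and let $i$ be an index with $D_i=D_{(k)}$. Then $\psi_i^2=(1+o_P(1))D_{(k)}/\lambda_{(k)}$. In particular, $\psi_i^2$ tends in probability to one if $pv_n/a^2\to0$, and to zero if $pv_n/a^2\to\infty$.
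\end{corollary}

\begin{proof}
We have $K=O_P(a^2)$, and the limit points in \eqref{pp} are positive and distinct. So any unit vector $z$ with $|(\bX\bX^\T-\lambda_{(k)})z|=o_P(a^2)$ is within $o_P(1)$ of $\pm\psi$. The same holds for $\bX^\T\bX$ and its unit eigenvector $\psi'=\bX^\T\psi/\lambda_{(k)}^{1/2}$.

If $\alpha<2$ or $p\le n$, then $\norm{\off(\bX\bX^\T)}=o_P(a^2)$. For $\alpha\ge2$ this follows from Step 3 and $\norm{\bX\bX^\T-\bY\bY^\T}\le d_n(2\norm\bY+d_n)\prec n^{-3/2}a^2$. We take for $z$ the $i$th coordinate vector and note that $D_{(k)}/\lambda_{(k)}\to1$ in probability.

Otherwise $y_i$ is a row of $\bL$ with probability tending to one, and \eqref{orth} gives $|\bL^\T\bL y_i-|y_i|^2y_i|=o_P(a^3)$. By \eqref{transfer}, \eqref{shift} and \eqref{almost}, $y_i/|y_i|$ is then within $o_P(1)$ of $\pm\psi'$. Hence $\psi_i^2=\ip{x_i}{\psi'}^2/\lambda_{(k)}=(1+o_P(1))D_{(k)}/\lambda_{(k)}$. The last assertion follows from $\Delta_n=o_P(a^2)$ and $(n\wedge p)v_n=o(a^2)$.
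\end{proof}

For the applications we need \eqref{ld} along every sequence $p_n\to\infty$. Put $V_t=X_t^2$ and $\gamma=\alpha/2$. We call $(V_t)$ \emph{jointly regularly varying} if, for each $k$, the measures $P(x^{-1}(V_1,\dots,V_k)\in\cdot)/P(V_0>x)$ converge vaguely on $[0,\infty]^k\setminus\{0\}$ as $x\to\infty$. The limits are homogeneous of order $-\gamma$, and
\[
b_k=\lim_{x\to\infty}\frac{P(V_1+\dots+V_k>x)}{P(V_0>x)}
\]
exists. The following criterion is a variant of Mikosch and Wintenberger \cite[Theorem 3.1]{MW}, whose telescoping argument goes back to Jakubowski \cite{Jak}. We include a proof for our centring.

\begin{lemma}\label{lem ld}
Let $0<\alpha<4$ and let $(V_t)$ be jointly regularly varying. Suppose that, for every sequence $p_n\to\infty$,
\begin{gather}
\lim_{m\to\infty}\limsup_{n\to\infty}\ npP\Big(V_0>\eta a^2,\ \max_{m<h\le n}V_h>\eta a^2\Big)=0,\qquad\eta>0,\label{AC}\\
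\lim_{\eta\to0}\limsup_{n\to\infty}\ pP\Big(\Big|\sum_{t=1}^n\big(V_t\wedge\eta a^2-E(V_0\wedge\eta a^2)\big)\Big|>\delta a^2\Big)=0,\qquad\delta>0.\label{SV}
\end{gather}
Then $b=\lim_kb_k/k$ exists in $(0,\infty)$, and \eqref{ld} holds for every $p_n\to\infty$. Condition \eqref{SV} is automatic if $\alpha<2$.
\end{lemma}

\begin{proof}
Fix $\eta,x>0$ and put $T_{j,k}=\sum_{t=j}^k(a^{-2}V_t-\eta)_+$. By stationarity,
\[
P(T_{1,n}>x)=\sum_{k=0}^{n-1}\pi_k,\qquad\pi_k=P(T_{0,k}>x)-P(T_{1,k}>x)=P(T_{0,k}>x\ge T_{1,k}).
\]
The last event forces $V_0>\eta a^2$. So $np\pi_k$ is uniformly bounded, and for $m<k\le n$ the difference $|\pi_k-\pi_m|$ is at most the probability in \eqref{AC}. The boundary of $\{z:\sum_t(z_t-\eta)_+>x\}$ meets each ray from the origin at most once, so it is a null set of the homogeneous limit measure. Hence $np\pi_m$ converges for fixed $m$, and by \eqref{AC} the limits form a Cauchy sequence. It follows that $pP(T_{1,n}>x)$ has a finite limit $c(\eta,x)$ which does not depend on $(p_n)$. This limit is non-increasing in $\eta$, and $c(\eta,x)=x^{-\gamma}c(\eta/x,1)$. Thus $c(\eta,x)\uparrow bx^{-\gamma}$ as $\eta\downarrow0$, for some $b\in[0,\infty]$.

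In each of the three cases in the definition of $v_n$, we have $|E(V_0\wedge\eta a^2)-v_n|=O(a^2/(np))$. Therefore $a^{-2}(\sum_{t\le n}V_t-nv_n)$ equals $T_{1,n}$, plus $a^{-2}$ times the centred sum in \eqref{SV}, plus a deterministic term $O(1/p)$. Let $\omega(\eta,\delta)$ be the upper limit in \eqref{SV}, with $\delta<x/2$. All limit points of the left-hand side of \eqref{ld} then lie between
\[
c(\eta,x+2\delta)-\omega(\eta,\delta)\qquad\text{and}\qquad c(\eta,x-2\delta)+\omega(\eta,\delta).
\]
The upper bound is finite for some $\eta$, so letting $\eta\to0$ in the lower bound shows that $b<\infty$. Letting $\eta\to0$ and then $\delta\to0$ in both bounds proves \eqref{ld}.

For fixed $n$ and $x=1$, the left-hand side of \eqref{ld} tends to $b_n/n$ as $p\to\infty$. A sufficiently fast sequence $(p_n)$ therefore gives $b_n/n\to b$.

The events $\{V_t>2a^2,\ \max_{t+m<h\le n}V_h\le2a^2\}$, where $t\le n$ is a positive multiple of $m+1$, are disjoint. By \eqref{AC} with a large fixed $m$, each has probability at least $P(V_0>2a^2)/2$ for large $n$. Hence $b\ge c(1,1)>0$. Finally, if $\alpha<2$, Markov's inequality and Karamata's theorem give $\omega(\eta,\delta)\le C\eta^{1-\gamma}/\delta$.
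\end{proof}

\section{Stochastic volatility models}\label{sec sv}

Let $X_t=\sigma_tZ_t$, where $(Z_t)$ is iid and $|Z_0|$ is regularly varying with index $\alpha$. The volatility $(\sigma_t)$ is strictly stationary, non-negative, not identically zero, and independent of $(Z_t)$. For independent rows, the next result removes the growth restrictions of \cite[Section 3]{DP} and the boundedness and mixing assumptions of \cite[Theorem 2.3]{HM19}.

\begin{theorem}\label{thm sv}
Assume one of the following.
\begin{enumerate}
\item[(a)] $0<\alpha<2$, and $E\sigma_0^q<\infty$ for some $q>\alpha$.
\item[(b)] $2\le\alpha<4$, $EZ_0=0$, $E\sigma_0^4<\infty$, and $\Var(\sum_{t=1}^n\sigma_t^2)=O(n^{2H})$ for some $H<2/\alpha$.
\end{enumerate}
Then \eqref{ld} and \eqref{pp} hold with $b=1$ for every sequence $p_n\to\infty$.
\end{theorem}

\begin{proof}
Put $q=4$ in case (b). By Breiman's lemma, $\bF(x)\sim E\sigma_0^\alpha\,P(|Z_0|>x)$, and \eqref{md} holds. We check the conditions of Lemma \ref{lem ld}. The Potter bounds give
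\begin{equation}\label{svpotter}
P(\sigma^2Z_0^2>w)\le C(1+\sigma^q)P(Z_0^2>w),\qquad\sigma\ge0,\ w\ge1.
\end{equation}
Integrating out $Z_0$, we find
\[
P\Big(V_0>w,\max_{1\le h\le n}V_h>w\Big)\le CP(V_0>w)\,E\Big[(1+\sigma_0^q)\1\Big\{\max_{1\le h\le n}V_h>w\Big\}\Big].
\]
The expectation tends to zero whenever $nP(V_0>w)\to0$. The choice $w=\eta a^2$ proves \eqref{AC}. For fixed $n$ and $w\to\infty$, the bound shows that $(V_t)$ is jointly regularly varying with limit measures on the axes. Thus $b_k=k$.

It remains to prove \eqref{SV} in case (b). Let $w=\eta a^2$, $g(\sigma)=E(\sigma^2Z_0^2\wedge w)$ and $f(\sigma)=g(\sigma)-\sigma^2g(1)$. The sum in \eqref{SV} equals
\[
\sum_{t=1}^n\big(V_t\wedge w-g(\sigma_t)\big)+g(1)\sum_{t=1}^n(\sigma_t^2-E\sigma_0^2)+\sum_{t=1}^n\big(f(\sigma_t)-Ef(\sigma_0)\big)=:S_1+S_2+S_3.
\]
Given the volatility, the terms of $S_1$ are independent and centred. So $ES_1^2\le Cnw^2P(V_0>w)$ and $\limsup pP(|S_1|>\delta a^2)\le C\eta^{2-\gamma}/\delta^2$. Since $g(1)$ is slowly varying in $w$,
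\[
pa^{-4}ES_2^2\le pn^{2H}(np)^{-4/\alpha+o(1)}\to0.
\]
For $\sigma\le1$ we have $0\le f(\sigma)\le wP(Z_0^2>w)$. For $\sigma>1$, \eqref{svpotter} gives
\[
|f(\sigma)|=\sigma^2\int_{w/\sigma^2}^wP(Z_0^2>y)\,dy\le C\sigma^2P(Z_0^2>w)\int_{w/\sigma^2}^w\frac{w^2}{y^2}\,dy\le C\sigma^4wP(Z_0^2>w).
\]
Hence $|S_3|\le C_\eta a^2J_n/p$, where $J_n=n^{-1}\sum_{t\le n}(1+\sigma_t^4)$. The averages $J_n$ are uniformly integrable, so $pP(J_n>cp)\to0$ for every $c>0$. This proves \eqref{SV}. Lemma \ref{lem ld} and Theorem \ref{thm main} now apply.
\end{proof}

\begin{remark}
Case (a) does not require ergodicity, and case (b) admits long memory. For example, the conditions on the volatility in (b) hold if $(\log\sigma_t)$ is Gaussian with covariances $O(h^{-d})$ at lag $h$, for some $d>2-4/\alpha$. If $(a_m)$ is taken from $Z_0$ instead of $X_0$, the constant $b=1$ becomes $E\sigma_0^\alpha$.
\end{remark}

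\section{GARCH processes}\label{sec garch}

After adding zero coefficients, a GARCH process of any order can be written as
\begin{equation}\label{garch}
X_t=\sigma_tZ_t,\qquad\sigma_t^2=\alpha_0+\sum_{j=1}^r\big(\alpha_jX_{t-j}^2+\beta_j\sigma_{t-j}^2\big),
\end{equation}
with $\alpha_0>0$, $\alpha_j,\beta_j\ge0$ and iid noise $(Z_t)$. We consider a strictly stationary solution in which $\sigma_t$ is a function of $(Z_j)_{j<t}$.

The tails of such a solution are known from Basrak, Davis and Mikosch \cite[Theorem 3.1 and Corollary 3.5]{BDM}. Suppose that the recursion has a negative Lyapunov exponent, that $\alpha_j>0$ for some $j\ge1$, and that $Z_0$ has a positive density on $\R$. Suppose also that, for some $h_0\le\infty$, $E|Z_0|^h$ is finite for $h<h_0$ and infinite for $h=h_0$. Then $|X_0|$ has a power tail with some index $\alpha>0$, and if $\alpha<4$ the squares are jointly regularly varying. The following theorem uses only this conclusion.

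\begin{theorem}\label{thm garch}
Let $(X_t)$ be a stationary solution of \eqref{garch} as above whose squares are jointly regularly varying with index $\alpha/2$, where $0<\alpha<4$. If $\alpha\ge2$, assume that $EZ_0=0$. Then \eqref{ld} and \eqref{pp} hold for every sequence $p_n\to\infty$, with $b=\lim_kb_k/k\in(0,\infty)$.
\end{theorem}

\begin{proof}
Condition \eqref{md} holds, so it suffices to verify \eqref{AC} and \eqref{SV}. The vector
\[
U_t=(X_t^2,\dots,X_{t-r+1}^2,\sigma_t^2,\dots,\sigma_{t-r+1}^2)^\T
\]
satisfies $U_t=A_tU_{t-1}+B_t$ with $B_t=\alpha_0(Z_t^2e_1+e_{r+1})$, where the $e_j$ are the coordinate vectors. Row $r+1$ of $A_t$ is $(\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_r)$, row $1$ is $Z_t^2$ times row $r+1$, and every other row $j$ is $e_{j-1}^\T$. Since $P(V_0>cy)\ge P(Z_0^2>c)P(\sigma_0^2>y)$ for all $c>0$, regular variation gives
\begin{equation}\label{Utail}
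P(|U_0|>y)\le CP(V_0>y),\qquad y>0.
\end{equation}
As $\gamma<2$, we can fix $\theta\in(0,1]$ with $\theta<\gamma<1+\theta$. Then $E|U_0|^\theta<\infty$. Also $E\norm{A_0}^\theta<\infty$, because $V_0\ge\alpha_0Z_0^2$.

We first recall the standard argument (cf.\ \cite[Chapter 2]{FZ}) showing that $\Pi_k=A_0\cdots A_{-k+1}$ satisfies
\begin{equation}\label{contract}
E\norm{\Pi_k}^\theta\le C\varrho^k\quad\text{for some }\varrho<1.
\end{equation}
Iterating the recursion gives $\sum_k\Pi_kB_{-k}\le U_0$ coordinatewise. By dominated convergence, $E|\Pi_kB_{-k}|^\theta\to0$. Since $Z_{-k}$ is independent of $\Pi_k$, we get $E|\Pi_ke_j|^\theta\to0$ for $j=1$ and $j=r+1$. This extends to all $j$, because $\Pi_ke_{j+1}\le\Pi_{k+1}e_j$ for $j\notin\{r,2r\}$. So the submultiplicative sequence $E\norm{\Pi_k}^\theta$ tends to zero, which proves \eqref{contract}.

Now run the recursion with the same $(Z_t)_{t\ge1}$ from an independent copy of $U_0$, and let $V_h'$ be the first coordinate at time $h\ge0$. Then $V'_h$ has the law of $V_0$, is independent of $U_0$, and satisfies $V_h-V_h'\le\norm{A_h\cdots A_1}|U_0|$. Let $w\geq1$, and let $f:[0,\infty)\to[0,1]$ be non-decreasing, with $f(0)=0$ and Lipschitz constant $1/w$. Using $z\wedge1\le z^\theta$, and then \eqref{contract}, \eqref{Utail} and Karamata's theorem, we obtain
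\begin{equation}\label{cov}
\begin{split}
\Cov\big(f(V_0),f(V_h)\big)&=E\big[f(V_0)\big(f(V_h)-f(V_h')\big)\big]\\
&\le C\varrho^hE\Big[\Big(\frac{|U_0|}{w}\wedge1\Big)\Big(\frac{|U_0|}{w}\Big)^\theta\Big]\le C\varrho^hP(V_0>w).
\end{split}
\end{equation}

Take $f(v)=(v/w)\wedge1$ with $w=\eta a^2$. By \eqref{cov}, the sum in \eqref{SV} has variance at most $Cnw^2P(V_0>w)$. The upper limit in \eqref{SV} is thus at most $C\eta^{2-\gamma}/\delta^2$, which proves \eqref{SV}.

Next take $f(v)=(v/w-1)_+\wedge1$ with $w=\eta a^2/2$. Then \eqref{cov} gives
\[
P(V_0>\eta a^2,V_h>\eta a^2)\le P(V_0>w)^2+C\varrho^hP(V_0>w).
\]
Summing over $m<h\le n$ and multiplying by $np$, we get the bound $C_\eta(1/p+\varrho^m)$. This proves \eqref{AC}.
\end{proof}

\begin{remark}
For a GARCH$(1,1)$ process satisfying the conditions of \cite{BDM}, the constant is explicit; compare the stable limits in \cite{BJMW}. Put $C_t=\alpha_1Z_t^2+\beta_1$, so that $EC_0^\gamma=1$, and let $W_k=\sum_{t=1}^kZ_t^2C_1\cdots C_{t-1}$. The sum $V_1+\dots+V_k$ equals $\sigma_1^2W_k$ plus a term with a finite moment of order greater than $\gamma$. Breiman's lemma gives $b_k=EW_k^\gamma/E|Z_0|^\alpha$. Since $W_{k+1}$ has the law of $Z_0^2+C_0W_k$,
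\[
b=\lim_{k\to\infty}(b_{k+1}-b_k)=\frac{E\big[(Z_0^2+C_0W_\infty)^{\alpha/2}-(C_0W_\infty)^{\alpha/2}\big]}{E|Z_0|^\alpha}.
\]
In the integrated case, $EZ_0^2=1$ and $\alpha_1+\beta_1=1$, we have $\alpha=2$ and $b=1$. Here $(n\vee p)v_n/a^2\sim\log(np)/(n\wedge p)$. The centring can therefore be omitted exactly when $\log n=o(p)$ and $\log p=o(n)$.
\end{remark}

\section{The largest eigenvalues without the martingale property}\label{sec correlated}

For $\alpha>2$ and moderate growth of $p$, the martingale property can be replaced by a moment bound on linear forms. The rows may then be serially correlated.

\begin{theorem}\label{thm correlated}
Let $2<\alpha<4$, and suppose that for some $q\ge2$ with $q>2\alpha-4$,
\begin{equation}\label{Lq}
\sup_n\ \sup_{u\in\R^n,\,|u|=1}E\Big|\sum_{t=1}^nu_tX_t\Big|^q<\infty.
\end{equation}
Let $p_n\to\infty$ with $p_n=O(n^\beta)$ for some $\beta<2/(\alpha-2)$. Then \eqref{ld} implies \eqref{pp}.
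\end{theorem}

\begin{proof}
Necessarily $q\le\alpha$. Let $\mu=Cp$ be an upper bound for $p\norm{Ex_1x_1^\T}$. The growth condition gives $\mu\le a^2n^{-\delta}$ for some $\delta>0$ and all large $n$. In particular $pv_n=o(a^2)$. As in the proof of Theorem \ref{thm main}, it is thus enough to show that $\norm{\off(\bX\bX^\T)}=o_P(a^2)$. Passing to subsequences, we may assume that $a^2=O(n)$ or $n=o(a^2)$.

If $a^2=O(n)$, then $p\le n^{\alpha/2-1+o(1)}$, and $D_{(1)}=O_P(n)$ by \eqref{ld}. Lemma \ref{lem gram} with $\kappa=Cp^{1/q}$ gives
\[
a^{-2}\norm{\off(\bX\bX^\T)}\prec n^{1/2-2/\alpha}p^{2/q-2/\alpha}\prec n^{(\alpha-2)/q-1/2}.
\]
The last exponent is negative.

Let $n=o(a^2)$. By \eqref{ld}, $D_{(1)}=O_P(a^2)$, and $pP(D_1>\eta a^2)$ is bounded for each $\eta\in(0,1)$. Let $\bS$ retain the rows of $\bX$ with $D_i\le\eta a^2$, and $\bL$ those with $\eta a^2<D_i\le a^2/\eta$. By \eqref{T3},
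\[
P\big(\norm\bS^2\ge2\eta a^2/\delta\big)\le n(C_\eta n^{-\delta})^{2/\delta}\to0.
\]
Moreover,
\[
E\norm{\off(\bL\bL^\T)}_F^2\le\mu\,(a^2/\eta)\,pP(D_1>\eta a^2)=o(a^4).
\]
Hence $\norm\bL^2\le D_{(1)}+o_P(a^2)$. On the event $\{D_{(1)}\le a^2/\eta\}$ we have $\bX=\bL+\bS$, and so
\[
\norm{\off(\bX\bX^\T)}\le o_P(a^2)+2\norm\bL\norm\bS+2\norm\bS^2.
\]
Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{remark}
By the inequalities of Burkholder and Minkowski, \eqref{Lq} holds for $X_t=\sum_jc_j\xi_{t-j}$ if $\sum_j|c_j|<\infty$ and $(\xi_t)$ is a stationary martingale difference sequence with $E|\xi_0|^q<\infty$. ARMA processes with centred GARCH noise are of this form. If $\alpha<3$, one may take $q=2$, and then \eqref{Lq} holds for every centred process with a bounded spectral density.
\end{remark}

For $\alpha>3$, second order information is no longer sufficient.

\begin{theorem}\label{thm counter}
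Let $3<\alpha<4$. There is a strictly stationary sequence of symmetric, pairwise independent variables with tail index $\alpha$ which satisfies \eqref{ld} with $b=1$ for every $p_n\to\infty$, but for which
\[
a_{np}^{-2}(\lambda_{(1)}-nEX_0^2)\stackrel{P}{\longrightarrow}\infty\qquad\text{if }p=\lfloor n^\beta\rfloor,\quad\tfrac12<\beta<\tfrac\alpha2-1.
\]
\end{theorem}

\begin{proof}
Let $(W_t)$ be iid with $P(W_0>x)=x^{-\alpha}$ for $x\ge1$. Let $\Theta$ and $\Theta'$ be uniform on $\R/\mathbb Z$, independent of each other and of $(W_t)$. Put
\[
X_t=\xi_tW_t,\qquad\xi_t=\operatorname{sign}\cos\big(2\pi(t\Theta+\Theta')\big).
\]
The phases $t\Theta+\Theta'$ form a stationary, pairwise independent sequence of uniform variables. So $(X_t)$ is stationary, and its terms are symmetric and pairwise independent. The squares $X_t^2$ are iid. Since \eqref{ld} involves only the squares, it follows from Theorem \ref{thm sv} with $\sigma_t=1$.

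Fix a small $\eta>0$. Call the rows $i<j$ close if $\Theta_i$ and $\Theta_j$ are within distance $\eta/n$, and $\Theta_i'$ and $\Theta_j'$ are within distance $\eta$. These events are pairwise independent and have probability $4\eta^2/n$. Since $p^2/n\to\infty$, Chebyshev's inequality shows that a close pair exists with probability tending to one.

Let $(i,j)$ be the first close pair. It is determined by the differences of the angles, and given these differences each phase $t\Theta_i+\Theta_i'$ is still uniform. The phases of the two rows differ by at most $2\eta$ for $t\le n$, so $\xi_{it}\ne\xi_{jt}$ has conditional probability at most $4\eta$. By Markov's inequality, $\sum_t\xi_{it}\xi_{jt}\ge n/2$ with conditional probability at least $1-16\eta$.

In that case, given all the angles, $\ip{x_i}{x_j}$ has mean at least $n/2$ and variance $O(n)$. Also $D_i/n$ and $D_j/n$ tend to $EX_0^2$ in probability. Therefore
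\[
\lambda_{(1)}\ge\tfrac12(D_i+D_j)+\ip{x_i}{x_j}\ge nEX_0^2+n/4
\]
with probability at least $1-16\eta-o(1)$. As $\eta$ is arbitrary and $a^2=o(n)$, the claim follows.
\end{proof}

\end{document}
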